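# THE DISTRACTOR TAX CANNOT BE TUNED AWAY: TIGHT RATES FOR POLICY GRADIENT ON RAW OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy gradient on observations padded with $m$ distractor coordinates is known to pay a penalty linear in $m$. The known bound is proportional to the square of the last step size, so annealing erases it, and it covers only plain SGD. We prove that the penalty survives tuning, and we determine its order. We use the same linear–quadratic model and consider runs whose gains stay in a bounded stable region. With $n$ episodes and exploration scale $\sigma$, the best excess cost of SGD is $\Theta(m/(m+\sigma^2n))$ for budgets up to $e^{c\sqrt m}$, even with adaptive step sizes, batch sizes and baselines. For Adam and AdamW we prove a lower bound of order $m/(m+n)$ under every deterministic schedule, for batches smaller than a constant multiple of $m$. The batch condition is sharp up to a logarithm: sign descent breaks the bound with batches of order $m\log m$. From a random initialisation, the same lower bound holds for every optimiser and federated aggregation rule that forms weight increments from the sampled data. All bounds are uniform in the distractors' temporal correlation. By contrast, an encoder fitted to observed costs replaces the product $m/\varepsilon$ in the sample complexity by the sum $m+1/\varepsilon$.

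## 1 INTRODUCTION

A policy that reads irrelevant inputs has to learn from returns that their weights should be zero. Anonymous (2027) find that federated PPO does this poorly. Their raw-observation actors keep about the share of distractor weight they started with, and neither retuning nor a different aggregation rule helps much.

Their explanation is the *distractor tax* (their Theorem 3). In a linear–quadratic model with $m$ distractors of autocorrelation $\rho$ and $d_u$ actions, SGD with batch size $N$ and step sizes $\alpha_t$ has expected excess cost at least

$$c\,\frac{1-\rho}{1+\rho}\cdot\frac{\alpha_{t-1}^2\,(m-d_u)_+}{\sigma^2N}\tag{1}$$

at iteration $t$. The authors name three limitations. A schedule that depends on $m$ can cancel the growth of (1). The bound does not apply to Adam, which their agents use. No convergence rate is proved for either the raw or the latent learner. It is therefore open whether the tax is more than a symptom of poor tuning.

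We show that it is. Steps small enough to keep noise out of the distractor weights are too small to learn the task. Noise that has entered can be removed only as fast as returns reveal it. Together these facts give a lower bound that contains no step size.

**Contributions.** (i) We replace (1) by matching upper and lower bounds over all adaptive schedules, with no loss as $\rho\to1$. (ii) We extend the lower bound to a class containing AdamW, from any initial distractor weights, and locate the batch size at which it fails for that class. (iii) For random initialisations we extend it to arbitrary incremental optimisers and federations of heterogeneous clients. (iv) We show that a learned latent state pays for the distractors only once.

## 2 Related work

**Policy gradient in linear–quadratic control.** Fazel et al. (2018) established gradient dominance for this problem. Li & Xie (2026) obtain a high-probability $1/n$ rate for stochastic policy gradient. Our upper bound follows this standard approach and tracks its dependence on $m$ and $\sigma$. Paczolay et al. (2026) and Cesani et al. (2026) prove worst-case lower bounds for policy optimisation on constructed families. Ours hold on each fixed instance. They must restrict the learner, because a method designed for sparsity can avoid a linear cost in the irrelevant dimension (Efroni et al., 2022).

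**Lower bounds over schedules.** Nguyen et al. (2019) optimise the one-step error recursion of SGD on a family of quadratics and obtain a bound in expectation. The comparison curve in our Theorem 1 comes from the same calculation. Expectation is uninformative here, since a plain step can destabilise the system and give infinite cost. We prove a bound on the whole path with high probability. Raginsky & Rakhlin (2011) use the fact that an oracle reveals little near the optimum, an idea on which our Theorem 2 also rests.

**Irrelevant features and adaptive optimisers.** Rotation-invariant learners need a number of samples linear in the input dimension on sparse supervised problems (Ng, 2004; Warmuth et al., 2025; Ghosh et al., 2026). These are the closest analogues of our rate, but Adam is not rotation invariant. Abbe & Boix-Adserà (2022) derive lower bounds for gradient methods from other symmetries, including sign flips. For sign descent, Tao et al. (2026) give worst-case stationarity bounds, and Wang et al. (2026) compare bounded schedules within a scaling-law model. Srećković et al. (2025) observe that its advantage over SGD grows with the batch size. We know of no earlier bound of order $m/n$ for the exact AdamW recursion on a fixed problem under arbitrary schedules.

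## 3 Problem: linear–quadratic control with distractors

We use the model and estimator of Anonymous (2027, Definitions 4 and 5). The observation is $o=[s;\xi]\in\mathbb R^{d+m}$. Under a gain $K=[K_s\ K_\xi]$,

$$s_{l+1}=As_l+Ba_l+w_l,\qquad \xi_{l+1}=\rho\xi_l+\sqrt{1-\rho^2}\,\epsilon_l,\qquad a_l=Ko_l+\sigma\eta_l .$$

Here $w_l\sim\mathcal N(0,\Sigma_w)$, the vectors $\xi_0,\epsilon_l,\eta_l$ are standard Gaussian, $s_0$ is sub-Gaussian, and all are independent. We take $\rho\in[0,1)$ and $\sigma\in(0,1]$. The stage cost is $\mathrm{cost}_l=s_l^\top Qs_l+a_l^\top Ra_l$, and $Q,R,\Sigma_w\succ0$.

The objective is $J(K)=\mathbb E\sum_l\gamma^l\mathrm{cost}_l$ with $\gamma\in(0,1)$. Its minimiser is $K^\star=[K_s^\star\ 0]$, and $\mathcal E(K)=J(K)-J(K^\star)$ is the excess cost. Matrix norms are Frobenius norms unless stated otherwise.

**Data.** Each episode draws an independent time $\tau$ with $\Pr(\tau=l)=(1-\gamma)\gamma^l$. It yields the *record* $(\tau,h,\eta_\tau,G)$, where $h=(o_0,a_0,\dots,a_{\tau-1},o_\tau)$ and $G=\sum_l\gamma^l\mathrm{cost}_{\tau+l}$. With a baseline $b$, the gradient estimate is

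$$g=\sigma^{-1}\big(G-b(\tau,h)\big)\,\eta_\tau o_\tau^\top .$$

We write $\hat g_t$ for its average over the batch collected at the iterate $K_t$.

**Assumptions.**

- **A1** (safe region). Let $\mathcal B=\{K: K_s\in\mathcal C,\ \|K_\xi\|\le\bar K\}$. The set $\mathcal C$ is compact, contains $K_s^\star$, and consists of gains for which $A+BK_s$ has spectral radius below 1. A run is *safe* if every gain it uses to collect data lies in $\mathcal B$.
- **A2** (baselines). Every baseline the learner can select satisfies $\mathbb E|b|^5\le\bar b$ under every gain in $\mathcal B$.
- **A3** (something to learn). $K_0\in\mathcal B$ and $\|K_{s,0}-K_s^\star\|\ge\Delta>0$. The choice $K_{\xi,0}=0$ is allowed.
- **A4** (upper bounds only). For some $\ell>0$, $\mathcal E(K_0)\le\ell$ and $\{\mathcal E\le3\ell\}\subseteq\mathcal B$.

Constants $c,C$ may depend on the distractor-free system and on the quantities in A1–A4. A subscript $\delta$ marks dependence on a failure probability. Constants never depend on $m$, $\rho$, the number of episodes, the batch sizes or the schedule. In Theorem 1 and Proposition 2 they do not depend on $\sigma$ either. Elsewhere they may depend on $\sigma$ and on the parameters $\Lambda,\vartheta,\varsigma$ below.

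## 4 Three classes of learners

**Adaptive SGD.** The update is $K_{t+1}=K_t-\alpha_t\hat g_t$. The step $\alpha_t\in\mathbb R$, the batch size $N_t$ and the baseline may depend in any way on the past and on the true system. The learner may also discard the update and move to any gain at distance at least $\Delta$ from $K^\star$. This allows restarts, and projection onto a convex set containing the $\Delta$-ball around $K^\star$. We write $n_t=\sum_{r<t}N_r$.

**Sign-linear learners.** These take $T$ steps with a fixed batch size $N$. Entry by entry,

$$K_{t+1}=(1-\lambda_t)K_t-\alpha_t\sum_{r\le t}\omega_{t,r}\,\mathrm{sgn}(\hat g_r).\tag{2}$$

The schedules $\alpha_t\ge0$ and $\lambda_t\in[0,1)$ are deterministic, and may depend on $m$, $N$, $T$ and the system. The weight $\omega_{t,r}$ is a function of that entry's magnitudes $z_0,\dots,z_t$, where $z_r=\sqrt N|\hat g_r|$. For fixed $\Lambda\ge1$ and $\vartheta\in(0,1)$ it satisfies

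$$0\le\omega_{t,r}\le\Lambda\vartheta^{t-r}(1+z_r),\qquad \omega_{t,t}\ge\frac{z_t}{\Lambda\big(1+\sum_{r\le t}\vartheta^{t-r}z_r\big)}.\tag{3}$$

Baselines are fitted and evaluated on records whose distractor coordinates have been erased, so the critic is given the true state. The class contains SGD, heavy-ball momentum and sign descent. It also contains Adam and AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019) with $\beta_1^2<\beta_2<1$ and any stabiliser (Remark 1).

**Incremental learners.** Any number of clients are drawn from a fixed finite family of instances with common dimensions, each satisfying A1. They share $K_0$, where $K_{s,0}$ is fixed and $K_{\xi,0}$ has independent $\mathcal N(0,\varsigma^2/m)$ entries.

Before episode $i$, the learner chooses a client and an offset $U_i$, using all earlier records and independent randomness. It receives a record collected at $K_0+U_i$. After $n$ episodes in total it outputs $\hat K=K_0+U$, with $U$ chosen in the same way. It may know every client's dynamics, but it does not read $K_{\xi,0}$ directly.

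This class contains Adam with adaptive steps and gradient clipping, natural gradient, iterate averaging, and critics fitted on the raw records. It contains FedAvg, FedProx and FedKL with any number of local steps, since these use only differences of gains. It contains PPO's clipped updates on the recorded pair, because $a_\tau-K'o_\tau=\sigma\eta_\tau+(K-K')o_\tau$. It excludes weight decay.

## 5 Theory: why tuning does not remove the tax

Appendix A contains the formal statements and all proofs.

**The rate under every schedule (Theorem 1).** With probability at least $1-Cne^{-c\sqrt m}$, every gain that adaptive SGD safely reaches within $n$ episodes satisfies

$$\mathcal E(K_t)\ \ge\ c\,\frac{m}{m+\sigma^2n}.$$

Under A4 a standard decaying schedule attains this order. Reaching a small excess cost $\varepsilon$ therefore takes $\Theta(m/(\sigma^2\varepsilon))$ episodes, as long as this number is below $e^{c\sqrt m}$.

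**AdamW also pays (Theorem 2).** A sign-linear learner with $N\le c_\delta m$ has probability at most $\delta$ of safely reaching $\mathcal E(K_T)\le c\_\delta\, m/(m+n)$. There is no limit on $n=NT$.

A variance recursion is not available here, because Adam's update is biased and depends on the whole past. We instead show that one record carries information of order $\|x\|^2$ about a block $x$ of distractor weights. While $\|x\|\ll n^{-1/2}$, the run is thus close in law to one in which those weights are disconnected from the actuator. In that run the signs of their gradients are fair coins, even given all magnitudes. The weights then perform a random walk with no restoring force.

**Large batches can escape (Proposition 1).** Consider a scalar system with i.i.d. distractors and $K_{\xi,0}=0$. With batches of order $m\log m$, sign descent undoes each step on the distractor weights exactly at the next step. It reaches excess cost $O(1/m)$ in $O(m^{3/2}\log m)$ episodes, whereas SGD needs $\Omega(m^2)$ at any batch size.

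**Aggregation does not help beyond pooling (Theorem 3).** Except with probability $\delta$, a safe incremental learner ends with $\|\hat K_\xi\|^2\ge c_\delta m/(m+n)$. Every client pays this additively. Until the pooled sample size is of order $m$, the squared distractor weight stays above a constant fraction of its initial value. This agrees with the measurements of Anonymous (2027) under their three aggregation rules.

**A learned latent pays once (Proposition 2).** Fit a linear encoder and a quadratic cost head by least squares on $O(m)$ transitions. Almost surely the encoder ignores the distractors exactly. Policy gradient on its output then reaches excess cost $\varepsilon$ with $O(m+1/(\sigma^2\varepsilon))$ episodes in total.

## 6 Discussion

For raw policy gradient, distractors multiply the sample complexity by $m$. Annealing, momentum, normalisation by past gradients and weight decay all leave this factor in place under the stated conditions. A different training signal can remove it. This supports the thesis of Anonymous (2027) that the choice of signal matters more than the aggregation rule.

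**Scope.** The policies are linear, and the estimator uses one score and one Monte-Carlo return per episode. Deep actors and GAE are not covered. Unlike (1), our bounds need a safe run and action-independent baselines, conditions similar to those of Corollary 2(iv) in Anonymous (2027). Theorems 2 and 3 are tight for their classes in $m$ and $n$, but we do not track their dependence on $\sigma$. They leave out Adam from a zero initialisation with a data-dependent schedule or a critic that reads the distractors. Proposition 2 uses the model's noiseless stage costs and an exact minimiser, and makes no claim about computation.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked, and no experiments were run.

## REFERENCES

E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: Quantifying the cost of symmetry. In *NeurIPS*, 2022.

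Anonymous. Learning what to share: Latent representations for FedRL with observation distractors. Submission to *ICLR*, 2027.

R. Balan, P. Casazza, and D. Edidin. On signal reconstruction without phase. *Applied and Computational Harmonic Analysis*, 20(3), 2006.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

L. Cesani, M. Papini, and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

Y. Efroni, S. Kakade, A. Krishnamurthy, and C. Zhang. Sparsity in partially controllable linear systems. In *ICML*, 2022.

M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In *ICML*, 2018.

A. Ghosh, B. Yu, M. Warmuth, and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

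Y. Li and C. Xie. (Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator. arXiv:2609.19712, 2026.

I. Loshchilov and F. Hutter. Decoupled weight decay regularization. In *ICLR*, 2019.

S. V. Nagaev. Large deviations of sums of independent random variables. *Annals of Probability*, 7(5), 1979.

A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *ICML*, 2004.

P. H. Nguyen, L. M. Nguyen, and M. van Dijk. Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. In *NeurIPS*, 2019.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

M. Raginsky and A. Rakhlin. Information-based complexity, feedback and dynamics in convex programming. *IEEE Transactions on Information Theory*, 57(10), 2011.

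T. Srećković, J. Geiping, and A. Orvieto. Is your batch size the problem? Revisiting the Adam-SGD gap in language modeling. arXiv:2506.12543, 2025.

H. Tao, D. Yu, and L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.

Z. Wang, B. Li, J.-N. Wang, L. Wang, J. Wang, and L. Wu. When and how SignSGD outperforms SGD: A functional scaling law perspective. arXiv:2611.16560, 2026.

M. Warmuth, W. Kotłowski, M. Jones, and E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697; conference version in *ALT*, 2025.

B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

## A THEORY: STATEMENTS AND PROOFS

**Reading guide.**

- *Standard.* Lemmas 1 and 2 and Theorem 1(b) are familiar arguments with constants made uniform in $m$ and $\rho$. Given Lemma 4, Theorem 3 is a testing argument of Le Cam and Assouad type (Yu, 1997). Proposition 2 uses the dimension count of Balan et al. (2006).
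- *New here.* The main steps are the one-episode inequality (Lemma 3), the information bound for returns (Lemma 4), and the comparison with disconnected weights (Lemma 5 and the proof of Theorem 2).

### A.1 Background, landscape and moments

We use four facts from Anonymous (2027, Theorem 3(b) and Lemmas 18–20).

- **B1.** $J(K)$ is finite exactly when $A+BK_s$ has spectral radius below $\gamma^{-1/2}$. In that case $J(K)=J_s(K_s)+\mathrm{tr}(K_\xi^\top Z_\rho(K_s)K_\xi)$. Here $J_s$ is the distractor-free cost, the second term is the discounted cost of the response to the input $K_\xi\xi$, and $Z_\rho$ does not depend on $m$.
- **B2.** If $J(K)<\infty$, the value and action-value functions are quadratic, with coefficients given by a discounted Lyapunov equation. In the action, the latter has Hessian $2M_K\succeq2R$ and gradient $2E_Ko$ at $a=Ko$, for some matrices $M_K,E_K$. Moreover $\nabla J(K)=2E_K\Sigma_K$, where $\Sigma_K=\sum_l\gamma^l\mathbb E[o_lo_l^\top]$.
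- **B3.** $\mathbb E[(G-b)^2\mid\tau,h,\eta_\tau]\ge v_{\min}:=2\gamma^2\lambda_{\min}(Q)^2\,\mathrm{tr}(\Sigma_w^2)$.
- **B4.** For $K\in\mathcal B$, the mean $\bar g:=\mathbb Eg$ equals $(1-\gamma)\nabla J(K)$.

**Lemma 1** (landscape). *There are constants $c_0,\mu,L>0$ such that:*

*(a) $J(K)\ge J_s(K_s)+c_0\|K_\xi\|^2$ and $\mathcal E(K)\ge c_0\|K-K^\star\|^2$ for all $K$;*

*(b) $(1-\gamma)\|\nabla J(K)\|^2\ge\mu\,\mathcal E(K)$ wherever $J$ is finite;*

*(c) on $\mathcal B$, the gradient of $J$ and the operator norm of its Hessian are bounded by $C$, and $\|\bar g\|\le L\|K-K^\star\|$.*

*Proof.* The first action alone gives $Z_\rho\succeq R$, which proves the first claim in (a). For gains $K$ and $K'=K+D$ of finite cost, telescope the value function of $K$ along a trajectory of $K'$. By B2 this gives the cost-difference identity

$$J(K')-J(K)=\mathrm{tr}\big[\Sigma_{K'}(2D^\top E_K+D^\top M_KD)\big].$$

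The process noise and $\xi_0$ give $\Sigma_K\succeq\mathrm{diag}(\frac{\gamma}{1-\gamma}\Sigma_w,I_m)$ for every such $K$. Hence $E_{K^\star}=0$, and taking $K=K^\star$ proves the rest of (a).

Taking $K'=K^\star$ and completing the square gives $\mathcal E(K)\le\mathrm{tr}[\Sigma_{K^\star}E_K^\top M_K^{-1}E_K]$. The matrix $\Sigma_{K^\star}$ is block diagonal with bounded operator norm, and $\|E_K\|\le C\|\nabla J(K)\|$. This proves (b).

For (c), compute $Z_\rho$ from the Lyapunov equation with $m=1$. Since $\gamma<1$, that equation remains nonsingular at $\rho=1$. So $J_s$, $Z_\rho$ and their first two derivatives in $K_s$ are bounded near $\mathcal C$, uniformly in $\rho,\sigma\in[0,1]$. The claims follow from B1, B4 and $\nabla J_s(K_s^\star)=0$. □

**Lemma 2** (moments). *Let $K\in\mathcal B$, let $y\ne0$ be a fixed matrix of the same shape, and let $p\ge1$. The variables $\|s_l\|$, $\|a_l\|$ and $\|yo_l\|/\|y\|$ have $L^p$ norm at most $C\sqrt p$, and $G$ has $L^p$ norm at most $Cp$. Also $\mathbb E\|g\|^2\le C(m+1)/\sigma^2$. For $m\ge1$ and $F:=md_uv_{\min}/\sigma^2$,*

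$$\mathbb E\|g\|^2\ge F,\qquad \mathbb E\|g\|^4\le CF^2,\qquad \mathbb E\langle y,g\rangle^2\le CF\|y\|^2/m .$$

*In particular $\|\bar g\|^2\le CF/m$.*

*Proof.* By compactness, the powers of $A+BK_s$ decay geometrically, uniformly on $\mathcal C$. The input $K_\xi\xi_l$ is Gaussian with second moment at most $\bar K^2$. Minkowski's inequality then gives the $L^p$ bounds. The upper bounds for $g$ follow from Hölder's inequality and A2. The lower bound follows from B3 and $\mathbb E\|\eta_\tau\|^2\|\xi_\tau\|^2=d_um$. For the last claim take $y=\bar g$. □

### A.2 The rate under every schedule (Theorem 1)

**Theorem 1** (the schedule-free distractor tax).

*(a) Assume A1–A3 and let $m,n\ge1$. For every adaptive SGD learner, the following holds with probability at least $1-Cne^{-c\sqrt m}$. For all $t$ with $n_t\le n$ and $K_0,\dots,K_{t-1}\in\mathcal B$,*

$$\mathcal E(K_t)\ \ge\ c_0\|K_t-K^\star\|^2\ \ge\ \frac{c_0}{2}\left(\frac1{\Delta^2}+\frac{2L^2\sigma^2n_t}{m\,d_u\,v_{\min}}\right)^{-1}.$$

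*(b) Assume A1, A2 and A4. Let $m\ge0$, $\bar m=(m+1)/\sigma^2$ and $\delta\in(0,1)$. Run SGD with $N_t=1$ and $\alpha_t=2/(\mu(t+t_*))$, where $t_*=C_\delta\bar m$. For each $n$, with probability at least $1-\delta$, the run is safe and $\mathcal E(K_n)\le C'_\delta\,\bar m/(\bar m+n)$.*

The lower bound uses a Gaussian potential centred at $K^\star$. The next lemma says that a small step acts on this potential like its mean plus a variance penalty, and that a large step cannot increase it by more than a negligible amount.

**Lemma 3** (one episode). *There are $c_1,c_2,C>0$ such that, with $k=c_2\sqrt m$, the following holds for every $K\in\mathcal B$, every matrix $y$ and every $\nu\in\mathbb R$:*

$$\mathbb E\,e^{-\|y-\nu g\|^2}\le Ce^{-k}+\begin{cases}\exp\big(-\|y-\nu\bar g\|^2-\nu^2F/2\big),&\nu^2F\le c_1,\\ \exp\big(-\|y\|^2\big),&\nu^2F>c_1.\end{cases}$$

*Proof.* By enlarging $C$ we may assume that $m$ is large. Let

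$$\mathcal A=\{\|yo_\tau\|^2\le C_1k\|y\|^2,\ \ \|o_\tau\|^2\ge m/2\}.$$

For a suitable $C_1$ and any $c_2\le1/16$, Lemma 2 and the bound $\Pr(\chi^2_m<m/2)\le e^{-m/16}$ give $\Pr(\mathcal A^c)\le Ce^{-k}$.

Put $\theta=2C_1k/m\le1/4$. Since $g$ is a column vector times $o_\tau^\top$, on $\mathcal A$ we have $\langle y,g\rangle^2\le\theta\|y\|^2\|g\|^2$. Hence, on $\mathcal A$,

$$X:=\|y\|^2-\|y-\nu g\|^2=2\nu\langle y,g\rangle-\nu^2\|g\|^2\le2\theta\|y\|^2-\tfrac12\nu^2\|g\|^2 .$$

If $\|y\|^2\ge2k$, then $\|y-\nu g\|^2\ge k$ on $\mathcal A$, and the lemma follows. So assume $\|y\|^2<2k$. We will take $c_1\le1$ small, and then $c_2$ so small that $4\theta k=8C_1c_2^2\le c_1/4$. Thus $X\le c_1/4-\nu^2\|g\|^2/2$ on $\mathcal A$.

*Small steps.* Let $\nu^2F\le c_1$. The polynomial $1+x+x^2$ is positive, and it dominates $e^x$ for $x\le1$. Therefore $\mathbb E[e^X;\mathcal A]\le\exp(\mathbb EX+\mathbb EX^2)$. Lemma 2 gives

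$$\mathbb EX\le\|y\|^2-\|y-\nu\bar g\|^2-\nu^2F(1-C/m),\qquad \mathbb EX^2\le C\nu^2F\,(k/m+c_1).$$

For small $c_1$ and large $m$ this proves the first case.

*Large steps.* Let $\nu^2F>c_1$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Lemma 2,

$$\mathbb E[e^X;\mathcal A]\le e^{c_1/4}\,\mathbb E\,e^{-c_1\|g\|^2/(2F)}\le e^{c_1/4}(1-c_1/2+Cc_1^2)\le1$$

for small $c_1$. □

**Proof of Theorem 1(a).** Put

$$D_t=K_t-K^\star,\qquad V_t=\|D_t\|^2,\qquad e_t=\big(\Delta^{-2}+2L^2n_t/F\big)^{-1},\qquad \Phi_t=e^{-kV_t/e_t}.$$

By A3, $\Phi_0\le e^{-k}$. Let $\mathbb E_t$ denote expectation given everything before batch $t$, including $\alpha_t$, $N_t$ and the baseline. We claim that, if $K_t\in\mathcal B$,

$$\mathbb E_t\Phi_{t+1}\le\Phi_t+CN_te^{-k}.\tag{4}$$

Discarding the update gives $\Phi_{t+1}\le e^{-k}$, so it suffices to treat the SGD step. The claim is trivial if $V_t=0$.

Set $y=\sqrt{k/e_{t+1}}\,D_t$ and $\nu=\sqrt{k/e_{t+1}}\,\alpha_t/N_t$. Then $\Phi_{t+1}=\exp(-\|y-\nu\sum_ig_i\|^2)$, where $g_i$ are the estimates in the batch. Apply Lemma 3 to them one at a time.

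If $\nu^2F>c_1$, we obtain $\mathbb E_t\Phi_{t+1}\le e^{-kV_t/e_{t+1}}+CN_te^{-k}$. This gives (4), since $e_{t+1}\le e_t$. Otherwise we obtain

$$\mathbb E_t\Phi_{t+1}\le e^{-kW/e_{t+1}}+CN_te^{-k},\qquad W=\|D_t-\alpha_t\bar g\|^2+\frac{\alpha_t^2F}{2N_t}.$$

Lemma 1(c) gives $\sqrt{V_t}\le\|D_t-\alpha_t\bar g\|+|\alpha_t|L\sqrt{V_t}$. By Cauchy–Schwarz, $V_t\le W(1+\zeta V_t)$, where $\zeta=2L^2N_t/F$. Hence

$$\frac W{e_{t+1}}\ge\frac{1/e_t+\zeta}{1/V_t+\zeta}\ge\min\{V_t/e_t,\,1\},$$

and (4) follows again.

Stop at the first $t$ for which $V_t<e_t/2$, or $K_t\notin\mathcal B$, or $n_{t+1}>n$. This is a stopping time bounded by $n$. By (4), the stopped potential has mean at most $Cne^{-k}$. If the theorem's bound fails, the stopped potential exceeds $e^{-k/2}$. Markov's inequality and Lemma 1(a) finish the proof. □

**Proof of Theorem 1(b).** Let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,2\ell]$ and constant on $[3\ell,\infty]$. By A4 and Lemma 1(c), $f=\chi\circ\mathcal E$ is smooth everywhere with a bounded Hessian. So

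$$f(K_{t+1})\le f(K_t)-\alpha_t\langle\nabla f(K_t),\hat g_t\rangle+C\alpha_t^2\|\hat g_t\|^2 .$$

Let $t^\dagger$ be the first time at which $\mathcal E>2\ell$, and sum this inequality up to $t\wedge t^\dagger$. The linear terms have nonpositive conditional means by B4. Their martingale part has variance at most $C\bar m\sum_t\alpha_t^2\le C\bar m/t_*$. The quadratic terms have total mean at most $C\bar m/t_*$. Leaving the region requires $f$ to rise by at least $\ell$. The inequalities of Doob and Markov therefore give $\Pr(t^\dagger<\infty)\le\delta/2$ for large $C_\delta$.

Let $y_t=\mathbb E[f(K_t);\,t<t^\dagger]$. By Lemma 1(b),

$$y_{t+1}\le\Big(1-\frac2{t+t_*}\Big)y_t+\frac{C\bar m}{(t+t_*)^2}.$$

Induction gives $y_t\le\max\{\ell t_*,C\bar m\}/(t+t_*)$. Markov's inequality completes the proof. □

### A.3 What one episode reveals

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the following standard properties.

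- $H$ is a metric. It dominates total variation and does not increase under measurable maps.
- $H^2$ is at most the Kullback–Leibler divergence.
- For joint laws with a common first marginal, $H^2$ is the mean of the conditional $H^2$.
- If the $i$-th kernels of two sequential experiments satisfy $H^2\le\varepsilon_i$ after every history, their joint laws satisfy $H^2\le\sum_i\varepsilon_i$.

Hellinger distance is the convenient choice because the support of the return moves with the gain.

**Lemma 4** (information in a record). *If $K,K'\in\mathcal B$ have the same state block, the laws of their records satisfy $H^2\le C\|K_\xi-K'_\xi\|^2$.*

*Proof.* *Step 1 (translations).* Let $V\sim\mathcal N(v_0,\Sigma)$ in $\mathbb R^q$, with $q=5d$, $\Sigma\succeq cI$ and density $\varphi$. The pair $(\|V\|^2,V/\|V\|)$ has density $p(y,u)=\frac12y^{(q-2)/2}\varphi(\sqrt y\,u)$ for $y>0$, and zero otherwise. Its square root is absolutely continuous in $y$ on the whole line. At the random point,

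$$|\partial_y\log p|\le\frac{q-2}{2\|V\|^2}+\frac{\|\Sigma^{-1}(V-v_0)\|}{2\|V\|}.$$

Since $\varphi\le C$ and $q\ge5$, we have $\mathbb E\|V\|^{-4}\le C$. Hence $\int(\partial_y\sqrt p)^2\le C$, uniformly in $v_0$. By Cauchy–Schwarz, the laws of $\|V\|^2$ and $\|V\|^2+x$ satisfy $H^2\le Cx^2$.

*Step 2 (the past).* Consider a hybrid episode that uses $K$ before time $\tau$ and $K'$ from $\tau$ on. It differs from a $K'$-episode only in the law of $h$. The Kullback–Leibler divergence between these laws is

$$\mathbb E\sum_{l<\tau}\frac{\|(K_\xi-K'_\xi)\xi_l\|^2}{2\sigma^2}\le C\|K_\xi-K_\xi'\|^2 .$$

*Step 3 (the return).* Now compare the hybrid with a $K$-episode. Condition on $\tau$, $h$ and all noise except $\mathbf w=(w_\tau,\dots,w_{\tau+4})$. The conditioning variables have the same law in both episodes.

The return is the squared norm of the sequence $(\gamma^{l/2}Q^{1/2}s_{\tau+l},\,\gamma^{l/2}R^{1/2}a_{\tau+l})_{l\ge0}$. So the two returns are $\|f+\mathsf T\mathbf w\|^2$ and $\|f'+\mathsf T\mathbf w\|^2$. Here $f$ and $f'$ are fixed by the conditioning, and the linear map $\mathsf T$ depends on the gain only through $K_s$. Each of the five noise vectors can be recovered from two consecutive states of its response, so $\|\mathsf T\mathbf w\|\ge c\|\mathbf w\|$.

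Split $f=f_\parallel+f_\perp$ along the range of $\mathsf T$. The first return becomes $\|f_\perp\|^2+\|V\|^2$, with $V=f_\parallel+\mathsf T\mathbf w$ as in Step 1. Change first the mean of $V$ and then the constant $\|f_\perp\|^2$. The conditional squared distance is at most

$$C\|f-f'\|^2\,\big(1+\|f\|+\|f'\|\big)^2 .$$

The sequence $f-f'$ is the response to the input $(K_\xi-K'_\xi)\xi$. As in Lemma 2, $\|f-f'\|$ has $L^4$ norm at most $C\|K_\xi-K'_\xi\|$, while $\|f\|$ and $\|f'\|$ have bounded $L^4$ norms. Take expectations and combine with Step 2. □

### A.4 AdamW also pays (Theorem 2)

**Theorem 2** (sign-linear learners). *Assume A1–A3. If some $\lambda_t>0$, assume also that $\|pK_{s,0}-K_s^\star\|\ge\Delta$ for all $p\in[0,1]$, so that shrinkage alone does not solve the task. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that every sign-linear learner with $1\le N\le c_\delta m$ and $n=NT$ satisfies*

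$$\Pr\Big(\text{the run is safe and }\ \mathcal E(K_T)\le c_\delta\frac m{m+n}\Big)\le\delta .$$

**Remark 1** (AdamW is sign-linear). Let $\epsilon_{\rm A}\ge0$ be the stabiliser. Put $e=\sqrt N\epsilon_{\rm A}$, and let $\alpha_t$ be the learning rate divided by $1+e$. Then AdamW has the form (2), with

$$\omega_{t,r}=\frac{(1-\beta_1)\beta_1^{t-r}}{1-\beta_1^{t+1}}\cdot\frac{(1+e)z_r}{\bar z_t+e},\qquad \bar z_t^2=\frac{1-\beta_2}{1-\beta_2^{t+1}}\sum_{r\le t}\beta_2^{t-r}z_r^2 .$$

The second factor of $\omega_{t,r}$ lies between $z_r/(1+\bar z_t)$ and $z_r/\bar z_t+z_r$. Also

$$\sqrt{1-\beta_2}\,\beta_2^{(t-r)/2}z_r\le\bar z_t\le\sum_{r'\le t}\beta_2^{(t-r')/2}z_{r'} .$$

So (3) holds with $\vartheta=\max\{\sqrt{\beta_2},\,\beta_1/\sqrt{\beta_2}\}$ and $\Lambda=\max\{(1-\beta_2)^{-1/2},\,(1-\beta_1)^{-1}\}$, whatever $\epsilon_{\rm A}$ is. Heavy-ball momentum has $\omega_{t,r}=\beta^{t-r}z_r$. Sign descent has $\omega_{t,r}=\mathbf 1\{r=t\}$.

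**Setting.** Define a map $\pi$ into $\mathcal B$ as follows. It replaces $K_s$ by $K_s^\star$ if $K_s\notin\mathcal C$, and it projects $K_\xi$ onto the ball of radius $\bar K$. From now on, data requested at $K$ are collected at $\pi(K)$. This leaves safe runs unchanged. Since the projection is 1-Lipschitz, Lemma 4 now applies to all gains with a common state block.

Let $S$ be a uniformly random set of $k$ distractor columns, independent of the run. In this subsection $k$ is a constant, chosen at the end. A superscript $S$ selects these columns, and the index $1j$ denotes the first entry of distractor column $j$. Let $\mathbb P$ be the joint law of $S$ and the records.

A batch is *muted* if it is collected with the columns $S$ of the gain set to zero before $\pi$ is applied. The learner still observes those coordinates and updates its weights as usual. For a stopping time $\nu$, let $\mathbb P_\nu$ be the law in which exactly the batches $r\ge\nu$ are muted.

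**Lemma 5** (muted runs). *Let $N\le m$. Under $\mathbb P_\nu$:*

*(a) multiplying column $j$ of $\hat g_r$ by independent uniform signs, for $j\in S$ and $r\ge\nu$, preserves the law of the iterates and changes neither $\nu$ nor any $\omega_{t,r}$;*

*(b) $\mathbb E\|z_r^S\|^2\le Ck$ for every $r$;*

*(c) if $\nu$ is deterministic and $r\ge\nu$, then $\hat g_{r,1j}\neq0$ almost surely for $j\in S$, and $\Pr(\min_{j\in S}\omega_{r,r,1j}<x)\le\psi_k(x)$. Here $\psi_k(x)\to0$ as $x\to0$, and $\psi_k$ does not depend on $m$, $\rho$, $N$, $r$ or the schedule.*

*Proof.* (a) In a muted batch, the path of distractor $j\in S$ is symmetric and independent of the rest of the episode. Negating it throughout the batch negates column $j$ of $\hat g_r$. It changes no baseline, no magnitude and no other column. It therefore affects later iterates only in column $j$, which muted batches do not use. So each such flip preserves the law of the records.

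(b) Each entry of $\sqrt N\hat g_r$ has conditional variance at most $C$. By B1 and B4, the conditional mean of $\hat g_r^S$ is zero if the batch is muted. Otherwise its norm is at most $C\|\pi(K_r)^S\|$. An unmuted batch is preceded only by unmuted batches, so this case contributes no more than it does under $\mathbb P$. Under $\mathbb P$ the set $S$ is independent of $K_r$, and the contribution is at most $CNk\bar K^2/m\le Ck$.

(c) Let $u_i$ be the first coordinate of $\sigma^{-1}(G-b)\eta_\tau$ in episode $i$. Given these, $\sqrt N\hat g_{r,1j}$ is centred Gaussian with variance $N^{-1}\sum_iu_i^2$.

Given all other randomness, $G-b$ is a quadratic in one standardised coordinate of $w_\tau$. Its leading coefficient is at least $\gamma\lambda_{\min}(Q)\lambda_{\min}(\Sigma_w)$. Hence $\Pr(|G-b|\le x)\le C\sqrt x$, and so $\Pr(|u_i|\le x)\to0$ uniformly as $x\to0$. Markov's inequality gives

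$$\Pr\Big(N^{-1}\sum_iu_i^2<x^2/2\Big)\le2\Pr(|u_1|\le x).$$

Thus $\Pr(z_{r,1j}\le x)\to0$ uniformly. By (b), the denominator in (3) has mean at most $C\sqrt k$. A union bound over $S$ completes the proof. □

**Proof of Theorem 2.** Let $\varrho^2=\kappa/(m+n)$. The constants $\kappa,\iota\le1\le\Gamma$ are chosen at the end, together with $k$.

We first absorb the weight decay. Put $p_t=\prod_{r=t}^{T-1}(1-\lambda_r)$ and $\tilde\alpha_t=p_{t+1}\alpha_t$. Then $p_tK_t$ obeys (2) with steps $\tilde\alpha_t$ and no decay, and $p_T=1$. Let $t_0$ be the largest $t$ with $\sum_{r=t}^{T-1}\tilde\alpha_r^2\ge\varrho^2$, and let $t_0=-1$ if there is none. In either case

$$\sum_{t>t_0}\tilde\alpha_t^2<\varrho^2.\tag{5}$$

*Step 1 (schedules that do not learn).* Every state entry of $z_r$ has mean at most $C\sqrt N$. By (3), (5) and Cauchy–Schwarz,

$$\mathbb E\|K_{s,T}-p_{t_0+1}K_{s,t_0+1}\|\le C\sqrt{NT}\,\varrho\le C\sqrt\kappa .$$

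Let $p_*=\min\{1/2,\ \Delta/(4\max_{\mathcal C}\|K_s\|)\}$. If $t_0=-1$, then $p_0K_{s,0}$ is at distance at least $\Delta$ from $K_s^\star$. If $p_{t_0+1}<p_*$, then $t_0+1<T$ and decay is present, so $\|K_s^\star\|\ge\Delta$. On a safe run, $p_{t_0+1}K_{s,t_0+1}$ then has norm at most $\Delta/4$.

In both cases, except with probability $C\sqrt\kappa$, a safe run has $\|K_{s,T}-K_s^\star\|\ge\Delta/2$. Lemma 1(a) then proves the theorem. We may therefore assume that $t_0\ge0$ and that $p_t\ge p_*$ for all $t>t_0$.

Put $x_t=p_tK_t^S$ and

$$\mathcal A=\{K_{t_0}\in\mathcal B,\ \|x_T\|<\iota\varrho\}.$$

Let $t_1$ be the first $t\in(t_0,T]$ with $\|x_t\|\le2\Gamma\varrho$, or $\infty$ if there is none. We will show that $\mathbb P(\mathcal A)\le\delta/2$.

*Step 2 (late steps move little).* Work under $\mathbb P_{t_1}$. With empty maxima equal to zero, define

$$Y_1=\max_{t>t_0}\|x_{t+1}-x_t\|,\qquad Y_2=\max_{t\ge t_1}\|x_t-x_{t_1}\|,\qquad \Omega_q^2=\sum_{t>t_0,\ t\ge q}\tilde\alpha_t^2\|\omega^S_{t,t-q}\|^2 .$$

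By (3), (5) and Lemma 5(b), $\mathbb E\Omega_q^2\le Ck\vartheta^{2q}\varrho^2$. The triangle inequality gives $Y_1\le\sum_q\Omega_q$.

To bound $Y_2$, split the increments from time $t_1$ on according to the lag $q=t-r$. For each $q$, at most $q$ terms have $r<t_1$. Together they contribute at most $\sqrt q\,\Omega_q$. In the remaining terms, insert the independent signs of Lemma 5(a). Conditionally on everything but these signs, the partial sums form a martingale with second moment at most $\Omega_q^2$. Doob's inequality gives

$$\|Y_1+Y_2\|_{L^2}\le\sum_{q\ge0}(3+\sqrt q)\,\|\Omega_q\|_{L^2}\le C\sqrt k\,\varrho .$$

Hence $Y_1+Y_2\le\Gamma\varrho$ except with probability $Ck/\Gamma^2$. On that event:

- $\|x_t\|\le3\Gamma\varrho$ for all $t\ge t_1$;
- if $t_0+1<t_1\le T$, then $\|x_T\|\ge\|x_{t_1-1}\|-Y_1-Y_2>\Gamma\varrho$.

Since $\mathcal A$ forces $t_1\le T$, the second property gives

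$$\mathbb P_{t_1}(\mathcal A)\le\mathbb P_{t_1}(\mathcal A,\ t_1=t_0+1)+Ck/\Gamma^2\le\mathbb P_{t_0+1}(\mathcal A)+Ck/\Gamma^2.\tag{6}$$

*Step 3 (muting goes unnoticed).* Let $\mathbb Q$ mute batch $t$ exactly when $t\ge t_1$ and $\|x_t\|\le3\Gamma\varrho$. The weights it disconnects have norm at most $3\Gamma\varrho/p_*$. By Lemma 4, $H^2(\mathbb P,\mathbb Q)\le Cn\Gamma^2\varrho^2\le C\Gamma^2\kappa$. The laws $\mathbb Q$ and $\mathbb P_{t_1}$ agree on runs with the first property in Step 2. Therefore

$$\mathbb P(\mathcal A)\le\mathbb P_{t_1}(\mathcal A)+Ck/\Gamma^2+C\Gamma\sqrt\kappa.\tag{7}$$

The laws $\mathbb P_{t_0+1}$ and $\mathbb P_{t_0}$ differ only in batch $t_0$. By Lemma 4, the conditional total variation for that batch is at most $C\sqrt N\|K_{t_0}^S\|$. The set $S$ is independent of $K_{t_0}$, and $\mathcal A$ requires $K_{t_0}\in\mathcal B$. So

$$\mathbb P_{t_0+1}(\mathcal A)\le\mathbb P_{t_0}(\mathcal A)+C\sqrt{Nk/m}.\tag{8}$$

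*Step 4 (a free walk spreads).* Work under $\mathbb P_{t_0}$. By Lemma 5(a), the first-row entries of $x_T$ can be written in law as

$$x_{T,1j}=y_j+\sum_{r\ge t_0}\varepsilon_{rj}v_{rj},\qquad v_{rj}=\sum_{t\ge r}\tilde\alpha_t\,\omega_{t,r,1j}\ \ge\ \tilde\alpha_r\,\omega_{r,r,1j}.$$

Here the $\varepsilon_{rj}$ are independent uniform signs, independent of all $y_j$ and $v_{rj}$.

Call $r\ge t_0$ good if $\omega_{r,r,1j}\ge3\iota$ for all $j\in S$. By Lemma 5(c) and Markov's inequality, the good times carry at least half of $\sum_{r\ge t_0}\tilde\alpha_r^2$, except with probability $2\psi_k(3\iota)$. That sum is at least $\varrho^2$, so then $\sum_rv_{rj}^2\ge4\iota^2\varrho^2$ for every $j\in S$.

A Rademacher sum with variance $v^2$ has fourth moment at most $3v^4$. By the Paley–Zygmund inequality, its modulus is at least $v/2$ with probability at least $3/16$. By symmetry, the same holds with probability at least $3/32$ after adding any constant. The $k$ columns are conditionally independent, so

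$$\mathbb P_{t_0}(\mathcal A)\le2\psi_k(3\iota)+(29/32)^k.\tag{9}$$

*Step 5 (conclusion).* Combining (6)–(9),

$$\mathbb P(\mathcal A)\le(29/32)^k+2\psi_k(3\iota)+Ck/\Gamma^2+C\Gamma\sqrt\kappa+C\sqrt{kc_\delta}.$$

Choose $k$, $\iota$, $\Gamma$, $\kappa$ and $c_\delta$ in that order, so that each term is at most $\delta/10$. Take $\kappa$ and $c_\delta$ small enough for Step 1 as well. Require also $c_\delta\le1/k$, which gives $k\le m$, and $c_\delta\le c_0\iota^2\kappa/(2k)$.

On the event in the theorem, $K_{t_0}\in\mathcal B$, and Lemma 1(a) gives $\|K_{\xi,T}\|^2\le\iota^2\varrho^2m/(2k)$. Markov's inequality over $S$ shows that $\mathcal A$ then has conditional probability at least $1/2$. The event therefore has probability at most $2\mathbb P(\mathcal A)\le\delta$. □

**Proposition 1** (the batch condition is nearly sharp). *Assume A1 and A3. Let $d=d_u=1$, $\rho=0$, $b=0$, $\bar K>0$ and $K_{\xi,0}=0$, and let $\mathcal C$ be an interval with $K_s^\star$ in its interior. Run $K_{t+1}=K_t-\alpha\,\mathrm{sgn}(\hat g_t)$ with $\alpha=\bar K/\sqrt m$ and $N=\lceil Cm\log m\rceil$. Let $T$ be the least even integer with $T\alpha\ge|K_{s,0}-K_s^\star|$. With probability $1-O(m^{-1/2})$, the run is safe, $K_{\xi,T}=0$ and $\mathcal E(K_T)=O(1/m)$.*

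Here $m/(m+n)$ has order $1/(\sqrt m\log m)$, so the conclusion of Theorem 2 fails.

*Proof.* We use the Fuk–Nagaev inequality (Nagaev, 1979). For independent centred variables with sixth moments at most $C$, it bounds the probability that the mean of $N$ of them exceeds $x$ in modulus by $C'N^{-5}x^{-6}+2e^{-c'Nx^2}$.

By Lemma 2 it applies to every entry of $\hat g_t$ while the run is safe. For $x=c\alpha$ the bound is $O(m^{-2})$, once the constant in $N$ is large. There are $(m+1)T=O(m^{3/2})$ entries in all. So with probability $1-O(m^{-1/2})$, every entry whose conditional mean exceeds $c\alpha$ in modulus has the sign of that mean. Work on this event, with $c$ small.

Suppose $K_{\xi,t}=0$. The next step sets each distractor weight to $\pm\alpha$ almost surely, so $\|K_{\xi,t+1}\|=\bar K$. The mean gradient of these weights is then $2(1-\gamma)Z_0K_{\xi,t+1}$, with $Z_0\ge R$. Hence $K_{\xi,t+2}=0$.

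At $\rho=0$ the distractors act as extra exploration noise. Let $P(K_s)$ be the quadratic coefficient of the distractor-free value function. Up to a term free of $K_s$,

$$J(K)=P(K_s)\Big(\mathbb Es_0^2+\frac{\gamma}{1-\gamma}\big(\Sigma_w+B^2(\sigma^2+\|K_\xi\|^2)\big)\Big).$$

So $\partial_{K_s}J$ is $J_s'$ times a factor of at least 1. By Lemma 1(a,b), $J_s'$ has the sign of $K_s-K_s^\star$ and modulus at least a constant times $|K_s-K_s^\star|$. Thus $K_s$ moves by $\alpha$ towards $K_s^\star$ whenever it is at least $\alpha$ away. For large $m$ it stays in $\mathcal C$ and ends within $2\alpha$ of $K_s^\star$. Lemma 1(c) gives $\mathcal E(K_T)\le C\alpha^2$. □

### A.5 Aggregation does not help beyond pooling (Theorem 3)

**Theorem 3** (incremental learners). *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all $m,n\ge1$, every incremental learner satisfies*

$$\Pr\Big(\text{the run is safe and }\ \|\hat K_\xi\|^2<c_\delta\frac m{m+n}\Big)\le\delta .$$

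*Outside this event, a safe run has $J(\hat K)\ge J_s(\hat K_s)+c_0c_\delta\,m/(m+n)$ for every client.*

*Proof.* Collect data through each client's map $\pi$, as in Appendix A.4, and condition on the learner's own randomness. Let $\varrho^2=\kappa/(m+n)$. Fix a distractor column $j$, and let $\mathbf e$ be the matrix unit at position $1j$.

For $q=0,\dots,k-1$, let $\mathbb P^{(q)}$ be the joint law of $\theta=K_{\xi,0}-q\varrho\,\mathbf e$ and the records. The marginal of $\theta$ is Gaussian with entry variance $\varsigma^2/m$ and mean $-q\varrho\,\mathbf e$. Given $\theta$ and the earlier records, $\mathbb P^{(q)}$ and $\mathbb P^{(0)}$ use the same client and the same offset. Their gains differ only in the distractor block, and by at most $q\varrho$. Lemma 4 therefore gives

$$H^2(\mathbb P^{(q)},\mathbb P^{(0)})\le Ck^2\varrho^2(m+n)=Ck^2\kappa .$$

The events $\mathcal A_q=\{|\theta_{1j}+q\varrho+U_{1j}|<\varrho/2\}$ are disjoint. Each satisfies $\mathbb P^{(q)}(\mathcal A_q)=p$, where $p=\Pr(|\hat K_{1j}|<\varrho/2)$. Comparing with $\mathbb P^{(0)}$ and summing over $q$ gives

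$$p\le1/k+Ck\sqrt\kappa .$$

Choose $k$ and then $\kappa$ so that $p\le\delta/2$. By Markov's inequality, with probability at least $1-\delta$, at least half of the $m$ first-row distractor weights have modulus at least $\varrho/2$. In that case $\|\hat K_\xi\|^2\ge m\varrho^2/8$. The cost bound is Lemma 1(a). □

### A.6 A learned latent pays once (Proposition 2)

**Proposition 2** (additive cost of a learned encoder). *Assume A1 and A4, and let $n_0=d(d+m)+d^2+d_u^2+1$. Collect $(o_1,a_1,\mathrm{cost}_1)$ from each of $n_0$ independent episodes at $K_0$. Let $(W,\hat Q,\hat R)$ minimise the empirical squared error of*

$$(Wo)^\top\hat Q\,(Wo)+a^\top\hat Ra-\mathrm{cost}$$

*over symmetric $\hat Q,\hat R$ and over $W\in\mathbb R^{d\times(d+m)}$ with $WW^\top=I_d$.*

*(a) Almost surely, every minimiser has $W=[W_s\ 0]$ with $W_s$ orthogonal.*

*(b) Train the policy $a=K_zWo+\sigma\eta$ from $K_z=K_0W^\top$, with $W$ frozen, zero baseline and the schedule of Theorem 1(b) for $m=0$. With probability at least $1-\delta$ it reaches excess cost $\varepsilon$ within $n_0+\lceil C_\delta/(\sigma^2\varepsilon)\rceil$ episodes in total.*

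*Proof.* (a) The true parameters have zero error, so every minimiser interpolates the data. Let $\Theta$ be the set of parameters whose residual is not identically zero as a quadratic form in $(o,a)\in\mathbb R^q$, where $q=d+m+d_u$. This set is semialgebraic, with dimension at most $n_0-1$.

For each parameter in $\Theta$, the samples it interpolates form a set of dimension at most $n_0(q-1)$. A semialgebraic family has dimension at most that of its base plus that of its largest fibre, and projection does not increase dimension (Bochnak et al., 1998). So the samples interpolated by some element of $\Theta$ form a set of dimension at most $n_0q-1$, which has Lebesgue measure zero.

The pair $(o_1,a_1)$ has a density, because $w_0$, $\epsilon_0$ and $\eta_1$ are nondegenerate. Hence, almost surely, every minimiser satisfies $W^\top\hat QW=\mathrm{diag}(Q,0)$. The row space of $W$ then contains $\mathbb R^d\times\{0\}$, and equals it because both have dimension $d$.

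(b) Initially $K_zW=[K_{s,0}\ 0]$, whose excess cost is at most $\ell$ by Lemma 1(a). Since $W_s$ is orthogonal, the gain $K_zW_s$ follows exactly the SGD recursion of the distractor-free problem. Theorem 1(b) with $m=0$ gives the claim. □
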